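# A Short Proof of Noise Memorization in Two-layer Transformers Trained with Sign Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2025) showed that sign gradient descent (SignGD) quickly fits a sparse signal–noise dataset with a two-layer transformer, while the test loss stays of constant order and all attention moves to the noise. Their proof follows the queries and keys through four stages. The last stage alone takes three inductions, with four, seven and eight simultaneous hypotheses. We give a short, self-contained proof of their main theorem. Its key step is an elementary inequality: a query–key pair with opposite signs can cancel at most one eighth of what a pair growing at full speed adds to the attention logit. This removes the need to follow any pair while it changes sign, and the late dynamics reduce to one induction with one hypothesis. The proof works for every value width and identifies the test loss as $\log 2+o(1)$.

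## 1 Introduction

SignGD is a common model for Adam (Balles & Hennig, 2018; Kunstner et al., 2023). Li et al. (2025) analyzed it on a softmax attention layer whose query, key and value matrices are all trained from Gaussian initialization. Their main result, Theorem 3.2, says that training converges fast, generalizes poorly, and memorizes noise in both the values and the attention weights.

The values move along a straight line, so the difficulty lies in the attention. Each query–key pair first chooses a sign. Later, about half of the pairs reverse their choice, the key before the query. Saturation of the softmax triggers this reversal, but a reversing pair works against saturation. Li et al. resolve the circularity by locating the start of the reversal precisely and following every pair through it.

**Our contributions.** We prove all four conclusions of their theorem, with the same time bounds and without using any of their lemmas.

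- We replace the analysis of the reversal by one inequality, valid for every pair however its key moves.
- We replace the analysis of the early stages by an approximate conservation law. It holds from the first step, so the values need no warm-up period.

*Table 1: The three dynamical steps of the proof.*

| Step | Statement | Result |
|---|---|---|
| I | Each query–key pair takes the sign of its larger coordinate. | Lemma 4.3 |
| II | No pair cancels more than one eighth of a growing pair. | Lemma 4.4 |
| III | A clear majority of signs is never overturned. | Lemma 4.5 |

**Technical novelties.** The reduction to scalar sign updates, the majority vote, and the eventual alignment of keys with the query signal are ideas of Li et al. The conservation law is a discrete, perturbed form of a known balance equation (Jacobs et al., 2026). What is new is Step II and the single induction it makes possible. Appendix A gives a detailed comparison.

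## 2 Preliminaries

**Notations.** Asymptotic notation refers to $n\to\infty$ and is uniform in the row $r$, the sample $i$ and the stated range of times. We take $n$ sufficiently large, and $\tilde O$ hides logarithmic factors. Write $\phi(x)=1/(1+e^{-x})$ and $\Delta x(t)=x(t+1)-x(t)$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=0$.

**Data model.** We use the distribution of Li et al.

**Definition 2.1.** Let $\mu=(1,0,\dots,0)^\top\in\mathbb R^d$. To sample $(X,y)\sim\mathcal D$, draw a uniform label $y\in\{\pm1\}$ and an independent noise vector $\xi$. The vector $\xi$ has independent $N(0,\sigma_p^2)$ entries on a uniformly random $s$-subset of $\{2,\dots,d\}$ and is zero elsewhere. The two columns $x^{(1)},x^{(2)}$ of $X$ are $y\mu$ and $\xi$, in random order.

**Two-layer transformers.** The parameters are $W_Q,W_K\in\mathbb R^{m_k\times d}$ and $W_{V,\pm1}\in\mathbb R^{m_v\times d}$, with rows $w_{Q,r}$, $w_{K,r}$ and $w_{V,\pm1,r}$. With the fixed linear head of Li et al., the output is

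$$
f(W,X)=\sum_{l=1}^2 v^\top X\operatorname{softmax}\big(X^\top W_K^\top W_Qx^{(l)}\big),\qquad v=\frac1{m_v}\sum_{r=1}^{m_v}(w_{V,1,r}-w_{V,-1,r}).
$$

On sample $i$, let $s_{i,11}$ and $s_{i,21}$ be the attention weights given to the signal patch by the signal query and by the noise query, respectively.

**Training algorithm.** Let $\ell(x)=\log(1+e^{-x})$. Given $n$ independent samples, put

$$
L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if(W,X_i)),\qquad L_{\mathcal D}(W)=\mathbb E_{\mathcal D}\,\ell(yf(W,X)).
$$

All weights start as independent $N(0,\sigma_0^2)$ variables and follow $W^{(t+1)}=W^{(t)}-\eta\operatorname{sgn}\nabla L_S(W^{(t)})$.

## 3 Main Results

We work under Condition 3.1 of Li et al.

**Condition 3.1.**

1. **[Dimension and sparsity]** $d=\Omega(\operatorname{poly}(n))$ is sufficiently large, and $s=\Theta(d^{1/2}n^{-2})$.
2. **[Noise]** $\sigma_p=\Omega(d^{-1/4}n^3)$.
3. **[Width and initialization]** $m_k,m_v=\Omega(\operatorname{polylog}(d))$, and $\sigma_0=o(\sigma_p^{-1}s^{-1}m_k^{-1/2})$.
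4. **[Sample size]** $n=\Omega(m_k^4)$.
5. **[Learning rate]** $\eta=O(\operatorname{poly}(d^{-1}))$ is sufficiently small.

**Remarks on Condition 3.1.** The condition leaves its polynomials unspecified. We need no lower bound on $m_v$, and we make the other three requirements explicit as

$$
d=\Omega(n^{12}),\qquad m_k\ge\log^2(\sigma_ps),\qquad \eta\le\sigma_0n^{-2}s^{-1/2}.\tag{1}
$$

Under the usual convention that $\sigma_p$ and $1/\sigma_0$ are at most polynomial in $d$, these have the forms listed above.

The original proof uses more than the first two. Its Lemma C.12, at failure probability $n^{-1/3}$, needs $d\gg n^{12}$, and its estimate of the loss derivative in Appendix E.7 needs $m_k\gg\log^2(\sigma_ps)$. It also takes $\eta$ small relative to $\sigma_0$, since its first stage lasts $\tilde\Theta(\sigma_0/(\eta\sqrt{sm_v}))$ steps.

Write $m=m_k$ and $\lambda=\mathbb E\|\xi\|_1=\sqrt{2/\pi}\,\sigma_ps$, and recall that $\|\mu\|=1$.

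**Theorem 3.2.** *Fix $\epsilon\in(0,1)$, assume Condition 3.1, and set*

$$
T=\Big\lceil\frac{\log(1/\epsilon)}{\eta\lambda}\Big\rceil=O\Big(\frac{\log(1/\epsilon)}{\eta\sigma_ps}\Big),\qquad
T_{\rm attn}=\Big\lceil\frac{\log\lambda}{\eta\sqrt{m\lambda}}\Big\rceil=\tilde O\Big(\frac1{\eta\sqrt{m_k\sigma_ps\|\mu\|}}\Big).
$$

*With probability $1-O(n^{-1/2})\ge1-n^{-1/3}$, the following hold for all $i\le n$.*

1. **[Training loss]** $L_S(W^{(T)})\le\epsilon$.
2. **[Test loss]** $L_{\mathcal D}(W^{(T)})=\log2+o(1)=\Theta(1)$.
3. **[Values memorize noise]** $|\langle v^{(T)},\xi_i\rangle|=(2+o(1))\log(1/\epsilon)$ *and* $|\langle v^{(T)},\mu\rangle|=O(\log(1/\epsilon)\,\sigma_p^{-1}s^{-1})$.
4. **[Attention memorizes noise]** $s_{i,11}^{(T_{\rm attn})}=o(1)$ *and* $s_{i,21}^{(T_{\rm attn})}=o(1)$.

## 4 Proof Sketch

This section states five lemmas. Appendices B–D prove them in full and deduce the theorem. From Condition 3.1 we will use

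$$
s=\Omega(n^4),\qquad\lambda=\Omega(n^2\sqrt s),\qquad\log^2\lambda\le m=O(n^{1/4}),\qquad\sigma_0\lambda\sqrt m=o(1).\tag{2}
$$

### 4.1 SignGD Reduces to a System of Signs

Put $\zeta_i=y_i\xi_i$ and $\lambda_i=\|\xi_i\|_1$. We measure the queries and keys in units of one step:

$$
q_{ri}=\frac{\langle w_{Q,r},\zeta_i\rangle}{\eta\lambda_i},\quad
k_{ri}=\frac{\langle w_{K,r},\zeta_i\rangle}{\eta\lambda_i},\quad
a_r=\frac{\langle w_{Q,r},\mu\rangle}{\eta},\quad
b_r=\frac{\langle w_{K,r},\mu\rangle}{\eta},\quad
z_{ri}=k_{ri}-\frac{b_r}{\lambda_i}.
$$

The noise-minus-signal gaps in the two attention logits and in the value are

$$
A_i=\eta^2\lambda_i\sum_ra_rz_{ri},\qquad B_i=\eta^2\lambda_i^2\sum_rq_{ri}z_{ri},\qquad g_i=\langle v,\zeta_i-\mu\rangle .
$$

Multiplying both patches by $y_i$ leaves the attention unchanged. Hence, with $f_i=f(W,X_i)$,

$$
s_{i,11}=\phi(-A_i),\qquad s_{i,21}=\phi(-B_i),\qquad y_if_i=2\langle v,\mu\rangle+\big(\phi(A_i)+\phi(B_i)\big)g_i.\tag{3}
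$$

**Lemma 4.1 (Sign system).** *If the $\xi_i$ have disjoint supports, then*

$$
v^{(t)}=v^{(0)}+2\eta t\Big(\mu+\sum_i\operatorname{sgn}\zeta_i\Big),\qquad g_i(t)=g_i(0)+2\eta t(\lambda_i-1).\tag{4}
$$

*Moreover, $|\Delta b_r|\le1$ and*

$$
\Delta q_{ri}=e_i\operatorname{sgn}z_{ri},\qquad
\Delta k_{ri}=e_i\operatorname{sgn}(q_{ri}+\rho_ia_r),\qquad
\Delta a_r=\operatorname{sgn}\sum_i\omega_iz_{ri},\tag{5}
$$

*where*

$$
e_i=\operatorname{sgn}g_i,\qquad \rho_i=\frac{\phi'(A_i)}{\lambda_i\phi'(B_i)},\qquad \omega_i=\phi(-y_if_i)\,\phi'(A_i)\,\lambda_i\,g_i .
$$

The typical initial size of $q_{ri}$ and $k_{ri}$ is $\nu=\sigma_0/(\eta\sqrt s)$, which is at least $n^2$ by (1). Define

$$
D=\lceil6\nu\sqrt{\log n}\rceil,\qquad\theta=\nu n^{-7/4}\ge1.
$$

Call $\chi_{ri}=\operatorname{sgn}(q_{ri}(0)+k_{ri}(0))$ the *vote* of sample $i$ in row $r$. Row $r$ is *decisive* if $|\sum_i\chi_{ri}|\ge n^{1/3}$. In that case, let $\chi_r$ be the sign of this sum.

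**Lemma 4.2 (Initialization).** *With probability $1-O(n^{-1/2})$, the following hold for all $r$ and $i$.*

1. *The noise vectors have disjoint supports, and $|\lambda_i/\lambda-1|\le1/n$.*
2. *The numbers $|q_{ri}(0)|$, $|k_{ri}(0)|$ and $|g_i(0)|/(\eta\lambda)$ are at most $D$. The numbers $|a_r(0)|$, $|b_r(0)|$ and $|\langle v^{(0)},\mu\rangle|/\eta$ are at most $D\sqrt s$. Also $\|v^{(0)}\|\le2\sigma_0\sqrt d$.*
3. *$\big||q_{ri}(0)|-|k_{ri}(0)|\big|\ge15\theta$, and $g_i(0)\notin2\eta(\lambda_i-1)\mathbb Z$.*
4. *All but $o(m)$ rows are decisive. At least $(\frac12-o(1))m$ rows are decisive and satisfy $\chi_r=\chi_{ri}$.*

We work on this event from now on, and the rest of the argument is deterministic. Put $h=\eta\lambda\sqrt m$, so that pairs growing at full speed give $B_i\approx(ht)^2$. We use three explicit times:

$$
t_0=\lceil1/h\rceil,\qquad t_1=\big\lceil\sqrt{1.75\log n}\,/h\big\rceil,\qquad t_2=\big\lceil2\sqrt{\log\lambda}\,/h\big\rceil .
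$$

### 4.2 Step I. Each Pair Takes the Sign of Its Larger Coordinate

**Lemma 4.3.** *For all $r,i$ and $t\le t_1$, both $\chi_{ri}q_{ri}(t)$ and $\chi_{ri}k_{ri}(t)$ are at least $t-3D$.*

Early on, (5) is a small perturbation of $\Delta q=e\operatorname{sgn}k$, $\Delta k=e\operatorname{sgn}q$. Away from the axes, this system conserves $|q|-|k|$ for either sign of $e$. The larger coordinate therefore never reaches zero. The proof is in Appendix D.2.

### 4.3 Step II. No Pair Cancels More Than One Eighth

**Lemma 4.4.** *For all $r,i$ and $t\ge t_1$, we have $q_{ri}(t)z_{ri}(t)\ge-(\frac18+o(1))t^2$.*

A key at height $x>0$ has been positive for about the last $x$ steps, and the query rose during each of them. So the query is at least about $2x-t$, and $x(2x-t)\ge-t^2/8$. The proof is in Appendix D.3.

### 4.4 Step III. A Clear Majority Is Never Overturned

**Lemma 4.5.** *For every decisive row $r$ and every sample $i$:*

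1. *$\Delta a_r(t)=\chi_r$ for $t\ge t_0$.*
2. *$B_i(t)\ge0.4(ht)^2$ for $t\ge t_1$.*
3. *$\Delta k_{ri}(t)=\chi_r$ for $t\ge t_2$.*

Part 1 is the only induction hypothesis. While it holds, the pairs that agree with their row's majority grow at full speed. Lemma 4.4 then gives part 2, because $\frac12-\frac12\cdot\frac18>0.4$. This makes $\rho_i$ large, which gives part 3. The majority wins the next vote because the weights $\omega_i$ are nearly equal until time $3t_2$, after which the vote is unanimous. The proof is in Appendix D.4.

## 5 Conclusion and Limitations

Noise memorization in this model follows from an approximate conservation law, a quadratic inequality and a majority vote. The times at which individual queries and keys reverse play no role.

**Limitations.** We do not reprove the finer description of those reversal times given by Li et al., which their theorem does not require. Like theirs, our argument relies on two patches and disjoint noise supports, and the theorem concerns the logistic test loss rather than the classification error.

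# Appendix

## A Detailed Related Work

**Signal–noise models.** Tracking inner products of the weights with signal and noise is standard in feature learning theory (Cao et al., 2022). Zou et al. (2023) used sparse noise with disjoint supports to analyze Adam and sign descent on convolutional networks, and Tang et al. (2025) studied the stochastic case. Jiang et al. (2024) treated a related transformer under gradient descent. We know of no earlier proof of Theorem 3.2 other than that of Li et al.

**Balance equations.** Gradient flow conserves differences of squared layer norms in homogeneous networks (Du et al., 2018). Jacobs et al. (2026, Lemma 4.5) give the analogue for steepest descent flows on diagonal products. For sign flow, it says that $|q|-|k|$ is conserved. Lemma 4.3 uses this invariant and bounds the error caused by discrete steps and by the signal coordinates.

**Comparison with Li et al.** Lemma 4.1 is their gradient computation in different units. The count of agreeing rows in Lemma 4.2 also follows their approach. Lemma 4.3 replaces their Stages I and II, and Lemmas 4.4 and 4.5 replace their Stages III, IV.a, IV.b and IV.c.

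Our proof also covers four points that the theorem needs and the original argument does not fully supply.

- Their Lemma C.11 assumes $m_v$ of order at least $(m_kn/\delta)^4$ at failure probability $\delta$, which Condition 3.1 does not provide. We allow every $m_v$.
- They exclude ties in all rows at a cost of $O(m_k/\sqrt n)$ in probability, which can exceed $n^{-1/3}$. We tolerate $o(m)$ undecided rows.
- They compare the voting weights up to factors $1+o(1)$, which alone does not determine the sign of a close vote. We bound the error by less than the margin.
- They bound the test loss only from below. We prove both bounds.

## B Preliminary Lemmas

**Proof of Lemma 4.2.** Two noise supports meet with probability at most $s^2/(d-1)=O(n^{-4})$. The variables $\lambda_i/\lambda$ and $\|\xi_i\|^2/(\sigma_p^2s)$ have mean $1$ and variance $O(1/s)$. By Chebyshev's inequality and a union bound, part 1 and the bounds $\|\xi_i\|^2\le2\sigma_p^2s$ hold except with probability $O(n^{-2}+n^3/s)=O(1/n)$.

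Condition on such data. Then $1\le\sqrt s\,\|\xi_i\|/\lambda_i\le2$. So the variables $q_{ri}(0),k_{ri}(0)$ are independent centered Gaussians with standard deviations in $[\nu,2\nu]$. Also $v^{(0)}\sim N(0,2\sigma_0^2m_v^{-1}I)$, and the variables

$$
\frac{g_i(0)}{\eta\lambda},\qquad\frac{a_r(0)}{\sqrt s},\qquad\frac{b_r(0)}{\sqrt s},\qquad\frac{\langle v^{(0)},\mu\rangle}{\eta\sqrt s}
$$

are centered Gaussians with standard deviations at most $3\nu$. Each of these $O(mn)=O(n^{5/4})$ Gaussians exceeds $D$ in absolute value with probability at most $2n^{-2}$. Chebyshev's inequality gives $\|v^{(0)}\|^2\le4\sigma_0^2d$ except with probability $O(1/d)$. This proves part 2.

Given $k_{ri}(0)$, the first assertion of part 3 excludes a set of values of $q_{ri}(0)$ of length at most $60\theta$. The total failure probability is therefore $O(mn\theta/\nu)=O(n^{-1/2})$. The second assertion holds almost surely.

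The votes are independent uniform signs, so the central limit theorem shows that a row is decisive with probability $1-o(1)$. A decisive row agrees with more than half of the samples. By symmetry among the samples, a row is therefore decisive and agrees with a given sample with probability at least $\frac12-o(1)$.

The rows are independent. By Hoeffding's inequality, the number of decisive rows and each of the $n$ numbers of agreeing rows is at least its mean minus $\sqrt{m\log n}=o(m)$, except with probability $n^{-2}$ each. This proves part 4. ∎

## C Gradient

**Proof of Lemma 4.1.** Put $c_i=-\ell'(y_if_i)=\phi(-y_if_i)>0$ and $p_i=\phi(A_i)+\phi(B_i)\in(0,2)$. Note that

$$
A_i=\langle W_Q\mu,W_K(\zeta_i-\mu)\rangle,\qquad B_i=\langle W_Q\zeta_i,W_K(\zeta_i-\mu)\rangle .
$$

Differentiating (3) gives

$$
\begin{aligned}
-n\nabla_{w_{V,j,r}}L_S&=\frac j{m_v}\sum_ic_i\big((2-p_i)\mu+p_i\zeta_i\big),\\
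-n\nabla_{w_{Q,r}}L_S&=\eta\sum_ic_ig_i\lambda_i\,z_{ri}\big(\phi'(A_i)\mu+\phi'(B_i)\zeta_i\big),\\
-n\nabla_{w_{K,r}}L_S&=\eta\sum_ic_ig_i\lambda_i\,\phi'(B_i)(q_{ri}+\rho_ia_r)(\zeta_i-\mu).
\end{aligned}
$$

The vectors $\mu,\zeta_1,\dots,\zeta_n$ have disjoint supports, so for any scalars $\alpha_0,\dots,\alpha_n$,

$$
\operatorname{sgn}\Big(\alpha_0\mu+\sum_i\alpha_i\zeta_i\Big)=(\operatorname{sgn}\alpha_0)\mu+\sum_i(\operatorname{sgn}\alpha_i)\operatorname{sgn}\zeta_i .
$$

Apply this to the three gradients and use $\langle\operatorname{sgn}\zeta_i,\zeta_i\rangle=\lambda_i$. ∎

## D Proofs

### D.1 Preparations

Since $h\nu\sqrt s=\sigma_0\lambda\sqrt m=o(1)$, the definitions and (2) give

$$
hD=o(1/n),\qquad D=o(t_0/n),\qquad t_0+D\sqrt s=o(t_1),\qquad t_1\le t_2,\qquad Dn^{-2}=o(\theta).\tag{6}
$$

By (4) and Lemma 4.2, the sequence $e_i(t)$ takes values in $\{\pm1\}$, is nondecreasing, and equals $1$ for $t\ge D$. Also

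$$
g_i(t)=2\eta\lambda t\,(1+O(1/n))\qquad(t\ge t_0).\tag{7}
$$

Each of $q,k,a,b$ moves by at most $1$ per step, and $\sqrt s/\lambda_i=O(n^{-2})$. So for all $t\ge0$,

$$
\begin{gathered}
|q_{ri}|,|k_{ri}|\le t+D,\qquad|a_r|,|b_r|\le t+D\sqrt s,\qquad
\frac{|a_r|}{\lambda_i},\ |z_{ri}-k_{ri}|=O(n^{-2})(t+D),\\
|A_i|=O(n^{-2})\,h^2(t+D)^2,\qquad|B_i|\le(1+o(1))\,h^2(t+D)^2 .
\end{gathered}\tag{8}
$$

Finally, $\frac14e^{-|x|}\le\phi'(x)\le\min\{\frac14,e^{-|x|}\}$ implies

$$
\tfrac14e^{|B_i|-|A_i|}\le\lambda_i\rho_i\le e^{|B_i|}.\tag{9}
$$

### D.2 Step I

**Proof of Lemma 4.3.** Drop the indices. By (8) and (9), the perturbations $|z-k|$ and $\rho|a|$ in (5) are both $O(n^{-2})e^{|B|}(t+D)$. For $t\le6D$ we have $B=o(1)$, so they are $o(\theta)$. For $6D\le t\le t_1$ we have $e^{|B|}\le n^{1.75+o(1)}$, so they are $o(t)$. Hence

$$
\Delta q=e\operatorname{sgn}k\quad\text{whenever}\quad
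\begin{cases}|k|\ge\theta,&t\le6D,\\ |k|\ge t/2,&6D\le t\le t_1,\end{cases}\tag{10}
$$

and the same holds with $q$ and $k$ exchanged. We use only these rules and the bounds $|\Delta q|,|\Delta k|\le1$, which are unchanged if we exchange the two coordinates or negate both. By Lemma 4.2(3), we may therefore assume $q(0)\ge|k(0)|+15\theta$, so that $\chi=1$.

We claim that $q(t)\ge|k(t)|+\theta$ for $t\le6D$. Suppose this holds at all times before $t$. Then $\Delta k=e$ at those times. Thus $k$ first falls and then rises in unit steps, and it lies in $(-\theta,\theta)$ at most $2\lceil2\theta\rceil\le6\theta$ times. Each such step lowers $q-|k|$ by at most $2$. Every other step preserves $q-|k|$, because $|k|\ge\theta\ge1$ gives $\Delta q=e\operatorname{sgn}k=\Delta|k|$. Hence $q(t)-|k(t)|\ge15\theta-12\theta\ge\theta$, proving the claim.

Since $e=1$ from time $D$ on, we obtain $q(t)\ge k(t)\ge t-3D$ for $t\le6D$. For $t\ge6D$ we have $t-3D\ge t/2$. By (10), both coordinates then rise at every step up to time $t_1$. ∎

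### D.3 Step II

**Proof of Lemma 4.4.** Drop the indices, and assume by symmetry that $x=z(t)\ge0$. By (8) and $|\Delta k|\le1$, we have $x\le t+o(t)$ and

$$
z(u)\ge x-(t-u)-o(t)\qquad(0\le u\le t).
$$

As $D=o(t)$, at least $x-o(t)$ of the times $u\in[D,t)$ satisfy $z(u)>0$. At these times $\Delta q=1$, and at all other times $\Delta q\ge-1$. Therefore $q(t)\ge2x-t-o(t)$, and

$$
q(t)z(t)\ge x(2x-t)-o(t^2)=2\Big(x-\frac t4\Big)^2-\frac{t^2}8-o(t^2).\qquad∎
$$

### D.4 Step III

**Proof of Lemma 4.5.** Negating both $w_{Q,r}$ and $w_{K,r}$ preserves the network and the system (5). We may thus assume $\chi_r=1$ for every decisive row.

Fix $t\ge t_0$ and assume part 1 at all times in $[t_0,t)$. We derive parts 2 and 3 up to time $t$, and then part 1 at time $t$. The hypothesis is exact, so no error terms accumulate. For decisive $r$, it gives

$$
a_r(u)\ge u-2t_0-D\sqrt s=(1-o(1))u\qquad(t_1\le u\le t).\tag{11}
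$$

*Part 2.* Let $r$ be decisive with $\chi_{ri}=1$. Then

$$
q_{ri}(u),\,k_{ri}(u)\ge u-3D\qquad(u\le t).\tag{12}
$$

Up to time $t_1$, this is Lemma 4.3. From then on, (12) at time $u$, together with (8) and (11), gives $z_{ri}>0$ and $q_{ri}+\rho_ia_r>0$. Both coordinates therefore rise, which gives (12) at time $u+1$.

For each $i$, at least $(\frac12-o(1))m$ rows satisfy (12). Applying Lemma 4.4 to all other rows yields

$$
B_i(u)\ge\Big(\frac12-\frac1{16}-o(1)\Big)(hu)^2\ge0.4(hu)^2\qquad(t_1\le u\le t).
$$

*Part 3.* For $t_2\le u\le t$, part 2, (8) and (9) give

$$
\rho_i(u)\ge\frac{e^{0.3(hu)^2}}{4\lambda_i}\ge\frac{\lambda^{1.2}}{4\lambda_i}\ge2 .
$$

For every decisive $r$ and every $i$, (11) now gives $q_{ri}+\rho_ia_r\ge-(u+D)+(2-o(1))u>0$. Hence $\Delta k_{ri}(u)=1$.

*Part 1 when $t\ge3t_2$.* Let $r$ be decisive. By part 3, $k_{ri}(t)\ge t-2t_2-D\ge t/4$ for every $i$. All the $z_{ri}(t)$ and $\omega_i(t)$ are therefore positive, and $\Delta a_r(t)=1$.

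*Part 1 when $t<3t_2$.* We first compare the weights at time $t$. Here $(ht)^2=O(\log\lambda)$, so (2), (7) and (8) give $g_i=O(1)$ and $A_i=O(1/n)$. Moreover,

$$
\phi(B_i)-\phi(B_1)=O(n^{-0.7}).
$$

Indeed, if $t\le t_1$, then Lemma 4.3 and (8) give $B_i=(ht)^2(1+O(1/n))$, so $B_i-B_1=O(n^{-1}\log n)$. If $t\ge t_1$, then part 2 gives $1-\phi(B_i)\le e^{-B_i}\le n^{-0.7}$ for every $i$.

By (3) and (7), it follows that $y_if_i-y_1f_1=O(n^{-0.7})$. Both $\log\phi$ and $\log\phi'$ are $1$-Lipschitz, so

$$
\omega_i=\omega_1\big(1+O(n^{-0.7})\big)>0 .
$$

Now let $r$ be decisive. We have $z_{ri}(t)\ge\chi_{ri}t-O(t/n)$ for every $i$. This follows from (12) and (8) when $\chi_{ri}=1$, and from (8) alone when $\chi_{ri}=-1$. Thus

$$
\sum_i\omega_iz_{ri}\ge\omega_1t\Big(\sum_i\chi_{ri}-O(n^{0.3})\Big)\ge\omega_1t\big(n^{1/3}-O(n^{0.3})\big)>0 .
$$

Hence $\Delta a_r(t)=1$, which completes the induction. ∎

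### D.5 Proof of Theorem 3.2

Write $\Lambda=\log(1/\epsilon)$. Since $\eta\lambda=o(1)$, we have $\eta\lambda T=(1+o(1))\Lambda$. Also $hT\ge\Lambda\sqrt m\ge\Lambda\log n$, so $T\ge t_1$.

**Values.** Lemma 4.2(2) and (6) give $|\langle v^{(0)},\mu\rangle|\le\eta D\sqrt s=o(\eta T)$. By (4) and (7),

$$
\langle v^{(T)},\mu\rangle=(2+o(1))\Lambda/\lambda,\qquad g_i(T)=(2+o(1))\Lambda .
$$

Since $y_i\langle v,\xi_i\rangle=g_i+\langle v,\mu\rangle$, this proves conclusion 3.

**Training loss.** Lemma 4.5(2) gives $\phi(B_i(T))=1-o(1)$. By (3), at time $T$ we have $y_if_i\ge\phi(B_i)g_i\ge\Lambda$. Conclusion 1 follows from $\ell(x)\le e^{-x}$.

**Test loss.** A fresh sample satisfies

$$
|f(W,X)|\le2|\langle v,\mu\rangle|+2|\langle v,\xi\rangle|,\qquad\mathbb E\langle v,\xi\rangle^2\le\frac{\sigma_p^2s}{d-1}\|v\|^2 .
$$

By (4), $\|v^{(T)}\|\le2\sigma_0\sqrt d+2\eta T\sqrt{1+ns}$. Since $\ell$ is $1$-Lipschitz and $\ell(0)=\log2$,

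$$
|L_{\mathcal D}(W^{(T)})-\log2|\le\mathbb E|f(W^{(T)},X)|
=O\Big(\frac\Lambda\lambda+\sigma_0\sigma_p\sqrt s+\Lambda\sqrt{\frac nd}\Big)=o(1).
$$

This proves conclusion 2.

**Attention.** Let $t=T_{\rm attn}$. Then $ht\ge\sqrt\lambda\log\lambda$, so $t_2=o(t)$. By parts 1 and 3 of Lemma 4.5, every decisive row has $a_rz_{ri}=(1+o(1))t^2$. By (8), each of the remaining $o(m)$ rows has $|a_rz_{ri}|\le(1+o(1))t^2$. Together with Lemma 4.5(2), this gives

$$
A_i(t)=(1+o(1))\,m\lambda\eta^2t^2=(1+o(1))\log^2\lambda,\qquad B_i(t)\ge0.4\,\lambda\log^2\lambda .
$$

Both tend to infinity uniformly in $i$, and (3) gives conclusion 4. ∎
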